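\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Np}{N_{comp}}
\newcommand{\Nm}{N_{comm}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\angles}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rd}{rd}

\begin{document}

\title{On the Trade-off between Communication and Computation in Decentralized Entropy-Regularized $\ell_1$ Regression}
\author{Claude}
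\date{Autonomous unpublished manuscript}
\titlerunning{Communication and Computation in Decentralized Regression}
\institute{}
\maketitle

\begin{abstract}
Chezhegov, Rogozin and Gasnikov solve decentralized entropy-regularized $\ell_1$ regression with separate $O(\eps^{-1/2})$ bounds on communication and computation. We show that the two costs cannot be minimized together. Let each of $m$ nodes access $n$ samples through products with a matrix of norm at most $\sigma$, let the entropy have weight $\theta\ge\eps$, and put $\kappa=n\sigma^2/(\theta\eps)$. On paths and similar networks of diameter $D$, in the worst case over the dimension, every randomized method that uses $\Np\le cn/m$ computation steps and $\Nm\ge D$ rounds satisfies
\[
m\Np\cdot\min\{\Np,\ \Nm/D\}^2=\Omega(\kappa).
\]
When the size of messages is unrestricted, we attain this whole curve up to logarithmic factors.
\end{abstract}

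\section{Introduction}

This work concerns linear models with a nonsmooth loss and an entropic regularizer, whose samples are spread over the nodes of a network. A method for such a problem spends two resources: communication rounds and local products with the data matrices. We ask which pairs of budgets are sufficient.

For smooth strongly convex problems with a first-order oracle, each resource has its own lower bound \cite{scaman17}, and one algorithm meets both \cite{kovalev20}. Lower bounds for Lipschitz problems were given in \cite{scaman18}. Chezhegov, Rogozin and Gasnikov \cite{crg} observed that entropy-regularized linear models have a smooth dual, and obtained the rate $O(\eps^{-1/2})$. For the $\ell_1$ loss they also split the two complexities by a randomized block-coordinate method. With $\kappa$ as in the abstract and $\chi$ the condition number of the communication matrix, their bounds are at least $m^{1/4}\sqrt\kappa$ computations and $m^{1/4}\chi\sqrt\kappa$ rounds. Three lines of work bear on how far this can be improved.

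\noindent\textbf{Decentralized lower bounds}. The usual construction divides a chain-like problem between two distant groups of nodes \cite{as15,scaman17,scaman18}. It also gives separate bounds on matrix products and rounds \cite{yarmoshik}. We borrow the two groups. These arguments restrict the iterates to certain linear spans, and ours does not.

\noindent\textbf{Matrix--vector complexity}. When only queries are counted, classical accelerated rates can be beaten on the simplex and the $\ell_1$ ball, both for matrix games \cite{kos} and for smooth minimization \cite{loginov}. So a cube root in the number of products is not new in itself. Randomized lower bounds in dimension nearly linear in the number of queries appear in \cite{bhsw,wufang}, but they do not count rounds. The bound of \cite[Lemma A.9]{novoselov} treats $s$ batches of $B$ queries, in dimension of order $Bs^2$. In our construction the strong convexity of the entropy grows with the dimension, so we need dimension of order $Bs$. We must also allow adaptive queries between two rounds.

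\noindent\textbf{Sample reuse}. Jin, Karmarkar, Sidford and Wang \cite{jksw} minimize a smooth Euclidean finite sum of condition number $\kappa$ using $\widetilde O(r)$ full gradients and $\widetilde O(\kappa/r^2)$ distinct samples. This is the closest predecessor of our algorithm. Their framework reuses samples whose distribution does not depend on the iterates. Our rows may have large entries, and our sampling distribution follows the iterates.

\noindent\textbf{Our contribution}. Assume $\eps\le\theta$. Theorem~\ref{th:lower} is a lower bound for all randomized algorithms and all $\ell_p$ losses with $1\le p\le2$, in dimension $d\le n$. It has no logarithmic losses. For $p=1$ it says that the network either makes $\Omega(d)$ products in total or is traversed $\Omega(\sqrt{\kappa/d})$ times. The proof follows a resolvent that evolves as a martingale.

Theorem~\ref{th:upper} gives, for $p=1$ and every $r\ge1$, an algorithm with $\widetilde O(Dr)$ rounds of unrestricted messages and $\widetilde O(r+\kappa/(mr^2))$ computation steps. Together they determine the curve in the abstract, under the conditions stated there (Corollary~\ref{cor}). On a path with $\kappa\ge m$, the pair $\Np=\widetilde O((\kappa/m)^{1/3})$, $\Nm=\widetilde O((\chi\kappa)^{1/3})$ is attained with messages of $O(d)$ numbers, the size used in \cite{crg}.

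\subsection{Notation}

Let $\Delta_d$ be the unit simplex, $h(x)=\angles{x,\log x}$ and $\KL(x\|y)=\angles{x,\log x-\log y}$. Roots, maxima and positive parts of vectors are taken by coordinates. The letters $c,C,c_0,c_1,\ldots$ denote positive absolute constants. We use the standard inequalities
\begin{equation}\label{eq:kl}
\max\big\{\tfrac12\norm{x-y}_1^2,\ \norm{\sqrt x-\sqrt y}_2^2\big\}\le\KL(x\|y)\le\sum\nolimits_j\frac{(x_j-y_j)^2}{y_j}.
\end{equation}
We also use the three-point property. If $\psi$ is $\lambda h$ plus a finite convex function on $\R^d$, with $\lambda>0$, then its minimizer $v$ on $\Delta_d$ is positive and
\begin{equation}\label{eq:three}
\psi(x)\ge\psi(v)+\lambda\KL(x\|v),\qquad x\in\Delta_d.
\end{equation}
Equality holds if $\psi-\lambda h$ is affine.

\section{Problem and assumptions}

There are $m\ge2$ nodes in a connected graph of diameter $D$. Node $i$ holds $A_i\in\R^{n\times d}$ and $b_i\in\R^n$. With $A$ and $b$ stacked from these blocks, the problem of \cite{crg} is
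\begin{equation}\label{eq:problem}
\min_{x\in\Delta_d}\ f(x)=\frac1m\norm{Ax-b}_p+\theta h(x).
\end{equation}

\begin{assumption}\label{as}
We have $\sigma_{\max}(A_i)\le\sigma$ for all $i$, and $0<\eps\le\theta$.
\end{assumption}

This assumption is in force throughout. Put
\[
L=\sigma\sqrt n\,(mn)^{1/p-1},\qquad \kappa=\frac{L^2}{\theta\eps}.
\]
For example, let $p=1$ and $A_i=X_i/n$, where the feature matrices satisfy $X_i^\top X_i/n\preceq I$. Then the loss is a mean absolute error, and we may take $L=1$ for every $n$.

The graph, the parameters and a random seed are known to all nodes. Node $i$ knows $b_i$ and accesses $A_i$ through products $A_ix$ and $A_i^\top s$ with arbitrary vectors. In a \emph{round}, neighbors exchange arbitrary messages. Before, between and after the rounds, each node makes products adaptively. The nodes work in parallel, so such an interval costs as many \emph{computation steps} as the largest number of products made in it by one node. All other operations are free.

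An algorithm \emph{solves} \eqref{eq:problem} with budgets $\Np\ge1$ and $\Nm$ if, on every instance, it stays within the budgets and returns $x\in\Delta_d$ with $f(x)-\min f\le\eps$ with probability at least $2/3$.

Let $D_0\ge1$ be the largest distance between two sets of at least $m/4$ nodes each. On paths, cycles, square grids and complete graphs, $D_0=\Theta(D)$. On a path $D_0\ge D/2$, and its Laplacian has $\sqrt\chi=\cot\frac{\pi}{2m}=\Theta(D)$.

\section{Lower bound}

\begin{theorem}\label{th:lower}
Let $1\le p\le2$ and $d\le n$. Every algorithm that solves \eqref{eq:problem} under Assumption~\ref{as} satisfies
\[
m\Np\ge cd\qquad\text{or}\qquad\min\Big\{\Np,\ 1+\frac{\Nm}{D_0}\Big\}\ge c\sqrt{\frac\kappa d}.
\]
\end{theorem}

We first study a linear system shared by two parties, and then embed it in \eqref{eq:problem}.

\subsection{Two hidden unitary matrices}

Let $U_1,U_2$ be independent Haar unitary $k\times k$ matrices. Define $U(z_1,z_2)=(U_2z_2,U_1z_1)$ on $\CC^k\oplus\CC^k$, and fix a unit vector $e$. A query of \emph{type} $a\in\{1,2\}$ is a product with $U_a$ (\emph{direct}) or with $U_a^*$ (\emph{adjoint}). A \emph{phase} is a maximal run of queries of one type. Norms in this subsection are Euclidean or spectral.

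\begin{proposition}\label{pr:unitary}
There is $c_0>0$ with the following property. Let $K,\rho\ge1$ and $K\le c_0k$. If a deterministic adaptive algorithm makes at most $K$ queries in at most $\rho$ phases and outputs $z$, then with probability at least $0.9$
\[
\norm{(I-U)z-e}\ge c_0/\sqrt\rho .
\]
\end{proposition}

We begin with some reductions. Append two queries that reveal $Uz$. This at most triples $K$ and $\rho$, and we keep the same letters. Discard queries whose answers are already determined, and pad the last phase to exactly $K$ queries in total. We may assume $\rho\le K$ and $k-K-2\ge k/2$.

After $t$ queries, $U$ is known on a subspace of dimension $t$, which is a sum of subspaces of the two blocks. Let $T_t$ equal $U$ on this subspace and zero on its orthogonal complement. Define orthogonal projections
\[
P_t=I-T_t^*T_t=P_t^1+P_t^2,\qquad Q_t=I-T_tT_t^*=Q_t^1+Q_t^2 .
\]
Here $P_t^a$ acts in block $a$, and $Q_t^a=UP_t^aU^*$ acts in the other block $\bar a$. By invariance of the Haar measure, given the history, $U$ is a Haar isometry from $\ran P_t^a$ onto $\ran Q_t^a$. Conditioning of this kind is standard \cite{bhsw,dem}.

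After its known component is removed, the next query, of type $a$, gives $T_{t+1}=T_t+y_tx_t^*$ with unit vectors $x_t\in\ran P_t^a$ and $y_t\in\ran Q_t^a$. In a direct query $x_t$ is chosen and $y_t$ is uniform. In an adjoint query $y_t$ is chosen and $x_t$ is uniform. Put
\[
G_t=(I-T_t)^{-1},\qquad H_t=G_t+G_t^*-I.
\]
The relations $T_tG_t=G_tT_t=G_t-I$ and $T_tP_t=0$ give the classical identities
\begin{equation}\label{eq:H}
H_t=G_t^*P_tG_t=G_tQ_tG_t^*\succeq0,\qquad G_tP_t=P_t .
\end{equation}
Replacing $U$ by $U^*$ exchanges direct and adjoint queries, $P$ and $Q$, $x$ and $y$, and $G$ and $G^*$. It preserves $H$. We refer to this as symmetry. Let $\E_t$ denote expectation given the first $t$ answers.

\begin{lemma}\label{lem:step}
The matrices $G_t$ exist almost surely and form a square-integrable martingale with $G_0=I$. For a direct query of type $a$,
\begin{equation}\label{eq:step}
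G_{t+1}-G_t=G_t\hat y_tx_t^*G_t,\qquad \tfrac1kQ_t^a\preceq\E_t\,\hat y_t\hat y_t^*\preceq\tfrac2kQ_t^a,
\end{equation}
where $\hat y_t=y_t/(1-x_t^*G_ty_t)$. The symmetric statement holds for adjoint queries.
\end{lemma}
\begin{proof}
We argue by induction, consider a direct query, and omit the index $t$. By \eqref{eq:H}, $Gx=x$ and $\norm{QG^*x}^2=x^*Hx=1$. Hence $\beta=x^*Gy$ satisfies $|\beta|\le|y^{(1)}|$, where $y^{(1)}$ is the first coordinate of $y$ in a suitable orthonormal basis of $\ran Q^a$. So $|\beta|<1$ almost surely. The Sherman--Morrison formula gives the existence of $G_{t+1}$ and the identity in \eqref{eq:step}.

Averaging over $y\mapsto\exp(\mathrm i\varphi)y$ gives
\[
\E_t\hat y=0,\qquad \E_t\hat y\hat y^*=\E_t\frac{yy^*}{1-|\beta|^2}.
\]
Let $l=\operatorname{rank}Q^a\in[k-K,k]$. The last matrix is at least $\E_tyy^*=Q^a/l$. It is at most $\E_t[yy^*/(1-|y^{(1)}|^2)]$. Since $|y^{(1)}|^2$ has the $\mathrm{Beta}(1,l-1)$ law, this matrix is diagonal on $\ran Q^a$ with entries $\frac1{l-2},\frac1{l-1},\ldots,\frac1{l-1}$. This proves \eqref{eq:step}.

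Finally, \eqref{eq:H} gives $\norm{G_{t+1}-G}\le\norm H\norm{\hat y}\le(2\norm G+1)\norm{\hat y}$, and $\E_t\norm{\hat y}^2\le2$. So $G_{t+1}$ is square integrable. \qed
\end{proof}

The next lemma bounds the total effect of a phase, regardless of its length.

\begin{lemma}\label{lem:phase}
We have
\[
\E\sum_{t\ \mathrm{direct}}G_t^*x_tx_t^*G_t\preceq2\rho I,\qquad \E\sum_{t\ \mathrm{adjoint}}G_ty_ty_t^*G_t^*\preceq2\rho I .
\]
\end{lemma}
\begin{proof}
Fix a vector $g$ and $j\le\rho$. Let the $j$-th phase consist of the steps $s\le t<s'$, with $s=s'=K$ if there is no such phase. These are stopping times, and the type $a$ of the phase is known at time $s$. The projection $P'=P_t^{\bar a}$ is constant for $s\le t\le s'$. Orthogonality of martingale increments, \eqref{eq:H} and optional stopping give
\begin{equation}\label{eq:energy}
\E\sum_{t=s}^{s'-1}\norm{P'(G_{t+1}-G_t)g}^2\le\E\norm{P'G_{s'}g}^2\le\E\,g^*H_{s'}g=\norm g^2 .
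\end{equation}
The spaces $\ran P'$ and $\ran Q_t^a$ lie in the same block, and their codimensions there sum to $t$. On their intersection $G_t$ is the identity. Therefore $\norm{P'G_tQ_t^a}_F^2\ge k-t\ge k/2$. For a direct query, \eqref{eq:step} now yields
\[
\E_t\norm{P'(G_{t+1}-G_t)g}^2\ge\tfrac12|x_t^*G_tg|^2 .
\]
Insert this in \eqref{eq:energy} and sum over $j$. The second claim follows by symmetry. \qed
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{pr:unitary}.}
Stop the process when $\tr H_t>200k$ or $e^*H_te>100$ first holds. These are nonnegative martingales with initial values $2k$ and $1$, so stopping occurs with probability at most $0.02$. Let $G,H$ be the final values of the stopped process.

Before stopping, \eqref{eq:H} and Lemma~\ref{lem:step} give the following upper bounds for $Y_t=G_{t+1}-G_t$:
\[
\begin{array}{l|cc}
&\text{direct query}&\text{adjoint query}\\\hline
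\E_t\norm{Y_te}^2&400\,|x_t^*G_te|^2&\frac{200}k\norm{G_ty_t}^2\\[2pt]
\E_t|e^*Y_te|^2\ &\ \frac{200}k|x_t^*G_te|^2\ &\ \frac{200}k|e^*G_ty_t|^2
\end{array}
\]
Sum them using Lemma~\ref{lem:phase}, taking the trace for the upper right entry. We get
\[
\E\norm{(G-I)e}^2\le1600\rho,\qquad \E|e^*Ge-1|^2\le800\rho/k .
\]
By symmetry the first bound also holds for $G^*$, so $\E\norm{(H-I)e}^2\le6400\rho$. By Markov's inequality, $\norm{He}\le401\sqrt\rho$ except with probability $0.04$. Likewise $e^*He\ge1/2$ except with probability $12800\rho/k$, which is at most $0.04$ for small $c_0$. With probability at least $0.9$, both bounds hold and $H=H_K$.

Since $Uz$ was revealed, $P_Kz=0$ and $Uz=T_Kz$. Hence $H_K(I-U)z=G_K^*P_Kz=0$. Testing the residual against $H_Ke$ gives
\[
\norm{(I-U)z-e}\ge\frac{e^*H_Ke}{\norm{H_Ke}}\ge\frac1{802\sqrt\rho}.
\]
Returning to the original $\rho$ only changes the constant. \qed

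\subsection{Hard problem formulation}

\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
Suppose that both inequalities fail, with $c$ small enough. Put
\[
k=\lfloor d/8\rfloor,\qquad K=m\Np,\qquad \rho=2\min\{\Np,\,1+\lfloor\Nm/D_0\rfloor\}.
\]
Then $K\le c_0k$ and $d\rho^2\le4c^2\kappa$.

\emph{The instance.} Identify $\CC^{2k}$ with $\R^{4k}$, and define $B:\R^d\to\R^{4k}$ by $(Bx)_j=x_j-x_{4k+j}$. For a number $\gamma>0$ chosen below, let
\[
R(x)=(I-U)Bx-\gamma e .
\]
Let $R_a(x)\in\R^{2k}$ be the block of $R(x)$ that involves $U_a$. Its linear part has norm at most $2$.

By Kashin's theorem \cite{kashin}, $\R^n$ has a subspace of dimension $\lfloor n/2\rfloor$ on which $\norm\cdot_1\ge c_1\sqrt n\norm\cdot_2$. Let $E$ embed $\R^{2k}$ isometrically in it. Take sets $\cV_1,\cV_2$ of at least $m/4$ nodes at distance $D_0$. Define
\[
A_ix-b_i=\tfrac\sigma2ER_a(x)\qquad(i\in\cV_a),
\]
and give zero data to the other nodes. Then $\sigma_{\max}(A_i)\le\sigma$, and $b$ does not depend on $U$. The inequalities $(mn)^{1/p-1}\norm\cdot_1\le\norm\cdot_p\le(mn)^{1/p-1/2}\norm\cdot_2$ imply
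\begin{equation}\label{eq:embed}
\tfrac{c_1}8L\norm{R(x)}_2\le\tfrac1m\norm{Ax-b}_p\le\tfrac12L\norm{R(x)}_2 .
\end{equation}

\emph{The output of the algorithm.} Fix the seed. A product at a node of $\cV_a$ costs one query of type $a$. The \emph{time} of a product is the number of rounds completed before it. Divide time into windows $[jD_0,(j+1)D_0)$. No information obtained in one group reaches the other within the same window. So, window by window, we can simulate first all products in $\cV_1$ and then all products in $\cV_2$. At most $\rho/2$ windows contain a product. The simulation therefore makes at most $K$ queries in at most $\rho$ phases.

Put $c_2=c_0c_1/8$ and $\gamma=4\eps\sqrt\rho/(c_2L)$. Apply Proposition~\ref{pr:unitary} to $z=B\hat x/\gamma$, where $\hat x$ is the output. By \eqref{eq:embed} and $h\ge-\log d$, with probability at least $0.9$,
\begin{equation}\label{eq:bad}
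f(\hat x)+\theta\log d\ge c_2L\gamma/\sqrt\rho=4\eps .
\end{equation}

\emph{A better point.} Let $J=\lceil400\rho/c_2^2\rceil$ and $z^\circ=\sum_{j=0}^{J-1}(1-\frac{j+1}J)U^je$. Then
\[
(I-U)z^\circ-e=-\frac1J\sum_{j=0}^{J-1}U^je .
\]
The law of $U$ is invariant under multiplication by unit scalars, so $\E\,e^*U^je=0$ for $j\ne0$. Thus $\E\norm{z^\circ}_2^2\le J$, and the residual has second moment $1/J$. With probability at least $0.98$,
\[
\norm{z^\circ}_2\le10\sqrt J,\qquad\norm{(I-U)z^\circ-e}_2\le10/\sqrt J .
\]
On this event let $y=\gamma\,((z^\circ)_+,(-z^\circ)_+,0)\in\R^d$. For small $c$,
\[
\norm y_1^2\le d\norm y_2^2\le100d\gamma^2J\le C\,\frac{d\rho^2}\kappa\cdot\frac\eps\theta\le\frac\eps\theta\le1 .
\]
Hence $x^\circ=y+(1-\norm y_1)\one/d$ lies in $\Delta_d$, and $Bx^\circ=\gamma z^\circ$. By \eqref{eq:kl}, $h(x^\circ)+\log d\le d\norm y_2^2\le\eps/\theta$. By \eqref{eq:embed}, the loss at $x^\circ$ is at most $5L\gamma/\sqrt J\le\eps$. So $f(x^\circ)+\theta\log d\le2\eps$.

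Together with \eqref{eq:bad}, this shows that for every seed the error is at least $2\eps$ with probability at least $0.88$ over $U$. Averaging over the seed gives a fixed instance on which the algorithm succeeds with probability at most $0.12$, a contradiction. \qed

\section{Algorithm and Complexities}

In this section $p=1$, so that $L=\sigma\sqrt n$, and we assume $\kappa\ge1$. Tildes hide powers of $\Lambda=\log(2mndL/\eps)$.

\subsection{Accelerated method with reused rows}

\begin{theorem}\label{th:upper}
Let $p=1$, $\kappa\ge1$, and let Assumption~\ref{as} hold. For every connected graph, all $n,d$ and every integer $r\ge1$, problem \eqref{eq:problem} can be solved with
\[
\Nm=O(Dr\Lambda^2),\qquad\Np=O\Big(\Big(r+\frac\kappa{mr^2}\Big)\Lambda^4\Big).
\]
If a message may hold only $O(d)$ numbers, then $O(\kappa\Lambda^4/r^2)$ further rounds suffice.
\end{theorem}

The method combines smoothing \cite{nesterov}, contracted proximal steps \cite{doikov}, variance reduction \cite{svrg} and gradient clipping \cite{cjst}. The idea of reusing samples after randomly perturbing an accurate solution is from \cite{jksw}. We implement it by shifted rounding, as in \cite{sakszhou}. What we add is a way to reuse importance samples: the weights only increase, and Lemma~\ref{lem:envelope} limits their growth. Changes of local norms are amortized by a different device in \cite{kos}.

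Dividing $f$ and $\eps$ by $L$, we may assume $L=1$. Then $\eps\le\theta\le1/\eps$. We may also assume $r\le\lceil\sqrt\kappa\rceil$. Index the $N=mn$ samples by $\omega$. Let $a_\omega$ and $\beta_\omega$ be $n$ times the corresponding row and label, and let $\avg$ be the average over $\omega$. The loss is $F_0(x)=\avg|\angles{a_\omega,x}-\beta_\omega|$, and
\begin{equation}\label{eq:columns}
\frac1n\sum_{\omega\text{ at node }i}a_{\omega j}^2\le1\qquad\text{for all }i,j.
\end{equation}
For $\mu>0$ define
\[
F_\mu(x)=\avg\max_{|s|\le1}\Big(s(\angles{a_\omega,x}-\beta_\omega)-\frac\mu2s^2\Big),\qquad f_\mu=F_\mu+\theta h .
\]
Then $F_\mu\le F_0\le F_\mu+\mu/2$, and $F_\mu$ is nonincreasing in $\mu$. Let $s_\omega(x)$ be the maximizer, so that $\nabla F_\mu(x)=\avg s_\omega(x)a_\omega$. Let $\ell_y$ be the linearization of $F_\mu$ at $y$, and put $V(x,y)=F_\mu(x)-\ell_y(x)$. By \eqref{eq:columns}, $F_\mu$ is $1$-Lipschitz and $(1/\mu)$-smooth in $\norm\cdot_1$. Cauchy--Schwarz and the smoothness of each scalar loss give
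\begin{equation}\label{eq:coco}
\norm{\nabla F_\mu(x)-\nabla F_\mu(y)}_\infty^2\le\avg(s_\omega(x)-s_\omega(y))^2\le\tfrac2\mu V(x,y).
\end{equation}

We need two randomized primitives. Each call uses fresh randomness.

\emph{Weights.} For $w\ge0$ put $\nu_\omega(w)=\sum_jw_ja_{\omega j}^2$. Take $J$ independent centered Gaussian vectors $\gamma_1,\ldots,\gamma_J$ with covariance $\operatorname{diag}(w)$, and set $\hat\nu_\omega(w)=\frac2J\sum_{t\le J}\angles{a_\omega,\gamma_t}^2$. This takes $J$ computation steps. By the chi-square tail bound, for each $\omega$,
\begin{equation}\label{eq:jl}
\nu_\omega(w)\le\hat\nu_\omega(w)\le3\nu_\omega(w)
\end{equation}
except with probability $2\exp(-J/32)$.

\emph{Rounding.} For $u\in\Delta_d$, an integer $M$ and a uniform shift $\vartheta\in[0,1)$, put
\[
\rd(u)_j=\frac1M\Big(\Big\lfloor\vartheta+M\sum_{i\le j}u_i\Big\rfloor-\Big\lfloor\vartheta+M\sum_{i<j}u_i\Big\rfloor\Big).
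\]
Then $\rd(u)\in\Delta_d$ and $\norm{\rd(u)-u}_1\le\zeta:=d/M$. A union bound over the partial sums shows that, with a common shift,
\begin{equation}\label{eq:round}
\Pr\{\rd(u)\ne\rd(u')\}\le dM\norm{u-u'}_1 .
\end{equation}

The method runs in stages with $\mu=\frac1\theta,\frac1{2\theta},\ldots$, and ends after the first stage with $\mu\le\eps$. It maintains a point and a model $\phi$, which is $\theta h$ plus the maximum of all linearizations collected so far. Initially $\phi=\ell_{\one/d}+\theta h$, and the point is its minimizer. A stage uses the parameters
\[
\tau=\frac1{2r},\qquad\alpha=\min\Big\{1,\frac\theta\mu\Big\},\qquad\eta=\frac{\alpha\mu}{500\tau^2},\qquad S=\Big\lceil\frac4{\eta\theta}\Big\rceil .
\]
Since $\alpha\mu\ge\eps/2$, we have $S=O(\kappa/r^2)$. Let $M$ be the least integer for which $\zeta\le1/2$ and
\[
\delta:=3\zeta+2\zeta/\mu+\theta d\sqrt\zeta\le\mu/(15r).
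\]
Then $\log M=O(\Lambda)$. Finally, $J=\lceil C\Lambda\rceil$ with $C$ large.

Step $k$ of a stage starts from $x_k$ and $\phi_k$. Define
\begin{gather*}
v_k=\argmin_{\Delta_d}\phi_k,\qquad y(u)=(1-\tau)x_k+\tau u,\\
\Psi_k(u)=\tau\theta h(u)+(1-\tau)\theta\KL(u\|v_k).
\end{gather*}
The step approximates
\[
u_k^*=\argmin_{u\in\Delta_d}\big[F_\mu(y(u))+\Psi_k(u)\big],\qquad y_k^*=y(u_k^*).
\]
Below, $\clip$ truncates each coordinate to $[-\frac12,\frac12]$. One pass of the loop in line~\ref{line:epoch} is called an \emph{epoch}.

\begin{algorithm}[H]
\caption{One stage}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mu$, $x_0$, $\phi_0$.
\STATE For $l\le J$, set $w^l=0$ and $\pi^l_\omega=1$, and draw a table of independent uniform numbers $\xi^l_{t\omega}\in[0,1]$, $0\le t<S$. The same tables serve all $k$.
\FOR{$k=0,\ldots,5r-1$}
\STATE $\tilde u=x_k$, \ $u_0=v_k$
\FOR{$l=1,\ldots,J$}\label{line:epoch}
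\STATE $w'=(u_0-w^l)_+$, \ $w^l\gets w^l+w'$, \ $\pi^l_\omega\gets\pi^l_\omega+\alpha\hat\nu_\omega(w')$, \ $q_\omega=\min\{1,\pi^l_\omega/N\}$
\FOR{$t=0,\ldots,S-1$}
\STATE $g_t=\frac\tau N\sum_{\omega:\,\xi^l_{t\omega}\le q_\omega}\big(s_\omega(y(u_t))-s_\omega(y(\tilde u))\big)a_\omega/q_\omega$
\STATE $u_{t+1}=\argmin_{u\in\Delta_d}\big[\angles{\eta\tau\nabla F_\mu(y(\tilde u))+\clip(\eta g_t),u}+\eta\Psi_k(u)+\KL(u\|u_t)\big]$
\ENDFOR
\STATE $(\tilde u,u_0)\gets\big(\frac1S\sum_{t=0}^{S-1}u_t,\ \frac1S\sum_{t=1}^Su_t\big)$
\ENDFOR
\STATE $x_{k+1}=y(\rd(u_0))$, \ $\phi_{k+1}=\max\{\phi_k,\ \ell_{x_{k+1}}+\theta h\}$
\ENDFOR
\RETURN $x_{5r}$, $\phi_{5r}$
\end{algorithmic}
\end{algorithm}

The proof of Theorem~\ref{th:upper} rests on three lemmas. We measure the error within step $k$ by
\[
\cE(\tilde u,u_0)=V(y(\tilde u),y_k^*)+\theta\KL(u_k^*\|u_0),
\]
and write $\cE_k=\cE(x_k,v_k)$ for its initial value.

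\begin{lemma}\label{lem:outer}
Suppose that $f(x_0)-\min\phi_0\le2\mu$ and $\norm{x_{k+1}-y_k^*}_1\le\zeta$ for all $k$. Then $f(x_{5r})-\min\phi_{5r}\le\mu$ and $\sum_k\cE_k\le6\mu$.
\end{lemma}
\begin{proof}
Put $\Gamma_k=f_\mu(x_k)-\min\phi_k$. All collected linearizations lie below $F_\mu$, so $\Gamma_k\ge0$. Also $\Gamma_0\le2\mu$. Let $\ell=\ell_{y_k^*}$. By first-order optimality, $u_k^*$ minimizes $\ell(y(u))+\Psi_k(u)$. Using \eqref{eq:three} for $\phi_k$, we have for every $u\in\Delta_d$
\begin{align*}
\max\{\phi_k,\ell+\theta h\}(u)&\ge(1-\tau)\phi_k(u)+\tau(\ell(u)+\theta h(u))\\
&\ge(1-\tau)(\min\phi_k-\ell(x_k))+\ell(y(u))+\Psi_k(u)\\
&\ge(1-\tau)(\min\phi_k-\ell(x_k))+F_\mu(y_k^*)+\Psi_k(u_k^*)\\
&\ge f_\mu(y_k^*)-(1-\tau)(\Gamma_k-\cE_k).
\end{align*}
The last line uses $\ell(x_k)=F_\mu(x_k)-V(x_k,y_k^*)$ and $\tau h(u_k^*)\ge h(y_k^*)-(1-\tau)h(x_k)$.

Replacing $y_k^*$ by $x_{k+1}$ changes the linearization by at most $2\zeta+2\zeta/\mu$ on $\Delta_d$. It changes $f_\mu$ by at most $\zeta+\theta d\sqrt\zeta$, because $|t\log t-t'\log t'|\le\sqrt{|t-t'|}$ for $t,t'\in[0,1]$ with $|t-t'|\le1/2$. Therefore
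\[
\Gamma_{k+1}\le(1-\tau)(\Gamma_k-\cE_k)+\delta .
\]
This gives $\Gamma_{5r}\le2\mu\exp(-5/2)+\mu/3\le\mu/2$, and the first claim follows from $f\le f_\mu+\mu/2$. It also gives $\cE_k/2\le\Gamma_k-\Gamma_{k+1}+\delta$, which sums to the second claim. \qed
\end{proof}

\begin{lemma}\label{lem:envelope}
If $f(x_0)-\min\phi_0\le2\mu$, then $\norm{\max_{k<5r}v_k}_1\le2+4\lambda^2\mu/\theta$, where $\lambda=\lceil\log_25r\rceil$.
\end{lemma}
\begin{proof}
The models increase. So \eqref{eq:kl} and \eqref{eq:three} give, for $k<k'$,
\[
\theta\norm{\sqrt{v_{k'}}-\sqrt{v_k}}_2^2\le\min\phi_{k'}-\min\phi_k .
\]
The total increase of $\min\phi_k$ is at most $2\mu$. We now use the Rademacher--Menshov argument. Each interval $[0,k)$ with $k<5r$ is a disjoint union of at most $\lambda$ dyadic intervals, with lengths among $1,2,\ldots,2^{\lambda-1}$. By Cauchy--Schwarz,
\[
\sum_j\max_k(\sqrt{v_{kj}}-\sqrt{v_{0j}})^2\le\lambda\sum_{[k,k')}\norm{\sqrt{v_{k'}}-\sqrt{v_k}}_2^2\le\lambda^2\,\frac{2\mu}\theta ,
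\]
where the middle sum runs over all such dyadic intervals in $[0,5r)$. It remains to use $v_{kj}\le2v_{0j}+2(\sqrt{v_{kj}}-\sqrt{v_{0j}})^2$. \qed
\end{proof}

\begin{lemma}\label{lem:epoch}
Fix the subproblem, the input $(\tilde u,u_0)$ of an epoch, and weights $\pi_\omega\ge1+\alpha\nu_\omega(u_0)$. In expectation over the table, the error $\cE$ of the output is at most half that of the input.
\end{lemma}
\begin{proof}
Omit the index $k$, and let $\cE$ be the error of the input. Put $K_t=\KL(u^*\|u_t)$, $V_t=V(y(u_t),y^*)$, $\hat g_t=\clip(\eta g_t)$ and $\bar g=\tau(\nabla F_\mu(y(\tilde u))-\nabla F_\mu(y^*))$.

By the equality case of \eqref{eq:three}, $\Psi_k(u)+\tau\angles{\nabla F_\mu(y^*),u}$ equals $\theta\KL(u\|u^*)$ up to a constant. So $u_{t+1}$ minimizes $\angles{\eta\bar g+\hat g_t,u}+\eta\theta\KL(u\|u^*)+\KL(u\|u_t)$. By \eqref{eq:three},
\[
\angles{\eta\bar g+\hat g_t,u_{t+1}-u^*}+\KL(u_{t+1}\|u_t)\le K_t-(1+\eta\theta)K_{t+1}.
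\]
Moreover,
\begin{align*}
\angles{\eta\bar g,u_t-u_{t+1}}-\tfrac12\KL(u_{t+1}\|u_t)&\le\eta^2\norm{\bar g}_\infty^2,\\
\angles{\hat g_t,u_t-u_{t+1}}-\tfrac12\KL(u_{t+1}\|u_t)&\le\angles{\hat g_t,u_t}+\tfrac12\log\angles{u_t,\exp(-2\hat g_t)}\\
&\le2\sum\nolimits_ju_{tj}\hat g_{tj}^2 .
\end{align*}
The first bound follows from \eqref{eq:kl}. The second uses the conjugate of $\KL$ and $\exp(z)\le1+z+z^2$ for $|z|\le1$. Since $|\eta g_{tj}-\hat g_{tj}|\le\eta^2g_{tj}^2/2$, we obtain
\begin{align}
\eta\angles{\bar g+g_t,u_t-u^*}\le{}&K_t-(1+\eta\theta)K_{t+1}\nonumber\\
&+\eta^2\Big(\norm{\bar g}_\infty^2+\sum\nolimits_j\big(\tfrac52u_{tj}+\tfrac12u_j^*\big)g_{tj}^2\Big).\label{eq:mirror}
\end{align}
Let $\E_t$ be expectation given the first $t$ inner steps. The left side has conditional mean $\eta\angles{\nabla F_\mu(y(u_t))-\nabla F_\mu(y^*),y(u_t)-y^*}\ge\eta V_t$.

To bound the right side, put $e_\omega=s_\omega(y(u_t))-s_\omega(y(\tilde u))\in[-2,2]$. The rows are sampled independently, so
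\[
\E_tg_{tj}^2\le\tau^2\big(\avg e_\omega^2+\avg(e_\omega^2a_{\omega j}^2/\pi_\omega)\big).
\]
For $z\in\{u_t,u^*\}$ we have $z_j\le2u_{0j}+2(\sqrt{z_j}-\sqrt{u_{0j}})^2$. For the first summand use $\pi_\omega\ge\alpha\nu_\omega(u_0)$. For the second use $\pi_\omega\ge1$, $e_\omega^2\le4$ and \eqref{eq:columns}. This gives
\[
\sum_jz_j\E_tg_{tj}^2\le\tau^2\Big(\frac3\alpha\avg e_\omega^2+8\norm{\sqrt z-\sqrt{u_0}}_2^2\Big)\le\frac{16\tau^2}{\alpha\mu}(V_t+\theta K_t+\cE).
\]
The last step uses $\avg e_\omega^2\le\frac4\mu(V_t+V(y(\tilde u),y^*))$ from \eqref{eq:coco}, the bound $\norm{\sqrt z-\sqrt{u_0}}_2^2\le2K_t+2K_0$ from \eqref{eq:kl}, and $\alpha\mu\le\theta$. Also $\norm{\bar g}_\infty^2\le2\tau^2\cE/\mu$ by \eqref{eq:coco}. By the choice of $\eta$, the last term of \eqref{eq:mirror} has conditional mean at most $\frac\eta{10}(V_t+\theta K_t+\cE)$.

Let $X=\frac1S\sum_{t<S}\E(V_t+\theta K_{t+1})$. Summing \eqref{eq:mirror} gives
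\[
X\le\frac{K_0}{\eta S}+\frac{X+2\cE}{10}\le\frac\cE4+\frac{X+2\cE}{10},
\]
so $X\le\cE/2$. By convexity, the expected error of the output is at most $X$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:upper}.}
Consider an \emph{ideal run} with the same randomness and two changes. Each estimate $\hat\nu_\omega$ is truncated to the interval in \eqref{eq:jl}, and the next point is $x_{k+1}=y(\rd(u_k^*))$. All epochs are still executed.

\emph{Accuracy.} For the initial point, \eqref{eq:kl} and \eqref{eq:three} give
\[
\theta\norm{x_0-\one/d}_1^2\le\ell_{\one/d}(\one/d)-\ell_{\one/d}(x_0)\le\norm{x_0-\one/d}_1 .
\]
Thus $\norm{x_0-\one/d}_1\le1/\theta=\mu$, and smoothness gives $f(x_0)-\min\phi_0\le\mu$. Lemma~\ref{lem:outer} now applies to each of the $O(\Lambda)$ stages in turn. Since $\phi\le f$, the ideal run returns an $\eps$-solution.

\emph{Independence.} In the ideal run, $x_k,\phi_k,v_k,u_k^*$ depend only on the rounding shifts. Fix a stage, and let $u^{k,l}$ be the starting point $u_0$ of epoch $l$ in step $k$. The weights $\pi^l$ are functions of the points $u^{k,l}$ and of the Gaussian randomness. By induction on $l$, the inputs and weights of epoch $l$, jointly over all $k$, depend only on the shifts, the Gaussian randomness and the tables $\xi^1,\ldots,\xi^{l-1}$. They are therefore independent of $\xi^l$.

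After the update of the weights, $w^l=\max_{k'\le k}u^{k',l}$. Since $\nu_\omega$ is linear, $\pi_\omega^l\ge1+\alpha\nu_\omega(u^{k,l})$. So Lemma~\ref{lem:epoch} applies. Conditionally on the shifts, the expected error after $l$ epochs of step $k$ is at most $2^{-l}\cE_k$.

\emph{Coupling.} In particular, the point $u_0$ after $J$ epochs satisfies
\[
\E\norm{u_0-u_k^*}_1\le(12\cdot2^{-J}\mu/\theta)^{1/2}.
\]
The shift of step $k$ is independent of both points, so \eqref{eq:round} applies. There are $O(r\Lambda)$ roundings and $O(Nr\Lambda J)$ estimates $\hat\nu_\omega$. If $C$ is large in $J=\lceil C\Lambda\rceil$, then with probability at least $0.9$ no estimate is truncated and $\rd(u_0)=\rd(u_k^*)$ at every step. On this event the real and ideal runs coincide.

\emph{Growth of the weights.} In the ideal run, conditionally on the shifts,
\[
\E\norm{\sqrt{u^{k,l}}-\sqrt{v_k}}_2^2\le2\,\E\KL(u_k^*\|u^{k,l})+2\KL(u_k^*\|v_k)\le4\cE_k/\theta .
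\]
We have $u^{k,l}\le2v_k+2(\sqrt{u^{k,l}}-\sqrt{v_k})^2$ in each coordinate. So Lemmas~\ref{lem:outer} and \ref{lem:envelope} bound the final value of $w^l$ by
\begin{equation}\label{eq:mass}
\alpha\,\E\norm{w^l}_1\le\alpha\big(4+(8\lambda^2+48)\mu/\theta\big)=O(\Lambda^2).
\end{equation}

\emph{Implementation.} The root of a breadth-first spanning tree runs the algorithm. In each epoch it broadcasts $y(\tilde u)$ and $w'$. In $J+2$ computation steps the nodes update their weights and evaluate their parts of $\nabla F_\mu(y(\tilde u))$, which are summed along the tree. Each node then reads its newly sampled rows, at one product per row, and sends them with their labels and indices to the root. For a row it already holds, the root computes the weight and table entries itself from the shared seed. The loop over $t$ then needs no communication. Linearizations are collected in the same way as gradients. There are $O(r\Lambda^2)$ epochs, and each takes $O(D)$ rounds.

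\emph{Number of rows.} Consider epoch $l$ of step $k$ in the ideal run. Node $i$ reads at most $Z_i$ rows, where $Z_i$ counts its pairs $(t,\omega)$ with $q_\omega^{old}<\xi^l_{t\omega}\le q_\omega$. Here $q^{old}$ is the value in epoch $l$ of step $k-1$, and it is zero for $k=0$. Condition on all randomness except $\xi^l$, which fixes these weights. Then $Z_i$ is a sum of independent Bernoulli variables. By \eqref{eq:columns} and \eqref{eq:jl}, its mean is at most
\[
\bar Z=\frac Sm\big(\mathbf 1_{\{k=0\}}+3\alpha\norm{w'}_1\big).
\]
Hence, conditionally, $\E\max_iZ_i\le\log\sum_i\E\exp(Z_i)\le\log m+2\bar Z$.

The norms $\norm{w'}_1$ sum over $k$ to the final $\norm{w^l}_1$. Apply \eqref{eq:mass}, and sum over $l$ and the stages. In expectation, reading rows takes $O(r\Lambda^3+S\Lambda^4/m)$ computation steps, and $O(S\Lambda^4)$ rows are read in total. The other products take $O(r\Lambda^3)$ steps.

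Before reading rows, the nodes report the maximum and the sum of their counts, at a cost of $O(D)$ rounds per epoch. The root aborts if either running total would exceed $20$ times the bound on its expectation. This gives fixed budgets and success probability at least $0.8$.

Finally, with messages of $O(d)$ numbers, $Z$ rows can be pipelined to the root in $O(D+Z)$ rounds. This adds $O(S\Lambda^4)$ rounds in total. Since $S=O(\kappa/r^2)$, the theorem follows. \qed

\subsection{The trade-off}

Fix the graph and $n,\sigma,\theta,\eps$. Call a pair of budgets \emph{attainable} if for every $d\le n$ some algorithm solves \eqref{eq:problem} within them. Below, $\Lambda$ is evaluated at $d=n$.

\begin{corollary}\label{cor}
Let $p=1$, $\eps\le\theta$, $\kappa\ge1$ and $D_0=\Theta(D)$. Put
\[
\Phi=m\Np\cdot\min\{\Np,\ 1+\Nm/D\}^2 .
\]
\begin{enumerate}
\item Every attainable pair with $m\Np\le c_3n$ has $\Phi=\Omega(\kappa)$. If $n\ge\kappa/c_3$, this holds for every attainable pair.
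\item If $\Phi\ge\kappa$ and $\Nm\ge D$, then $C\Lambda^4\Np$ computation steps and $C\Lambda^2\Nm$ rounds form an attainable pair.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $c\le1$ be the constant of Theorem~\ref{th:lower}, and put $c_3=c/2$. If $m\Np\le c_3n$, apply that theorem with $d=\lfloor m\Np/c\rfloor+1\le n$. The first alternative fails, and the second gives $\Phi=\Omega(\kappa)$. If $m\Np>c_3n\ge\kappa$, the claim is immediate. For the second part, use Theorem~\ref{th:upper} with $r=\lfloor\min\{\Np,1+\Nm/D\}\rfloor$. \qed
\end{proof}

We record three consequences, under the assumptions of the corollary and with $m\le\kappa\le c_3n$.

\noindent\textbf{The two optima are incompatible}. The least number of computation steps is $\widetilde\Theta((\kappa/m)^{1/3})$, and any method that achieves it has $D+\Nm=\widetilde\Omega(D(\kappa/m)^{1/3})$. On the other hand, $\widetilde O(D)$ rounds are enough, but they require $\widetilde\Omega(\kappa/m)$ computation steps. The gap is polynomial in $\kappa/m$.

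\noindent\textbf{Optimal time}. Let a round take as long as $t_0$ computation steps. Put $P=1+t_0D$ and suppose $\kappa\ge mP$. Then the least attainable time $\mathcal T=\Np+t_0\Nm$ is
\[
\widetilde\Theta\big(P^{2/3}(\kappa/m)^{1/3}\big).
\]
The lower bound follows from $\Phi\le m\mathcal T(1+\mathcal T/P)^2$. The upper bound follows by taking $r=\lceil(\kappa/(mP))^{1/3}\rceil$.

\noindent\textbf{Short messages}. On a path, $m$, $D$ and $\sqrt\chi$ have the same order. With $r=\lceil(\kappa/m)^{1/3}\rceil$ and messages of $O(d)$ numbers, Theorem~\ref{th:upper} gives
\[
\Np=\widetilde O\big((\kappa/m)^{1/3}\big),\qquad\Nm=\widetilde O\big((\chi\kappa)^{1/3}\big).
\]
Up to logarithmic factors, the first bound is optimal, and the second is optimal among methods that meet the first.

\section{Conclusion}

For entropy-regularized $\ell_1$ regression, we determined up to logarithms how far the two complexities of \cite{crg} can be improved jointly. The answer is a curve, and no method reaches both of its ends. It holds for $\eps\le\theta$, unrestricted messages, budgets $m\Np\le c_3n$ and graphs with $D_0=\Theta(D)$, in the worst case over $d\le n$.

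The lower bound also covers $1<p\le2$, where we have not proved a matching upper bound. We have not determined the full trade-off for short messages or for few samples per node. Our bounds count products and rounds, and do not count the arithmetic at the root.

\end{document}
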